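# The Exact Stability Threshold of Partial Consensus Correction in Cloud-Edge Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cloud-edge method CIDERS multiplies the usual drift correction by a coefficient $\gamma\in[0,1]$, so that each client keeps part of its own direction. We ask which coefficients are safe, and answer the question exactly for smooth strongly convex clients. Take $K$ local steps of size $\eta=\ell/L$ with $\ell<2$, no proximal term, and $\gamma<1$. The method converges on every instance if and only if

$$(K^2-1)\ell^2\gamma^2\le 12(2-\ell)\,[\,2+(K-1)\ell(1-\gamma)\,].$$

A similar quadratic criterion covers proximal damping. Up to the threshold, a communication round is a contraction. Beyond it, two strongly convex clients can make the server follow any prescribed smooth flow, including periodic and chaotic ones. Reducing the server step or the moving-average rate does not move the threshold. At condition number $\kappa$, the coefficient can be raised to order $\kappa^{-1/4}$, and no further, before some number of local steps destroys stability.

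## I. Introduction

Language models are increasingly adapted on edge devices, where the private data reside. Communication with the cloud is expensive, so each device takes several gradient steps between synchronizations and drifts toward its own optimum. Federated optimization treats this drift as an error, while personalization tries to keep some of it. There are three ways to handle it.

*No correction:* FedAvg [2] averages the drifting models. On smooth strongly convex losses it converges, generally to a biased point, for every number of local steps [3].

*Full correction:* SCAFFOLD [4] cancels the drift with control variates. Its only fixed point is the minimizer of the average loss.

*Partial correction:* CIDERS, proposed by Chen et al. [1], scales the correction by $\gamma$. Under an approximation of short local steps and fixed heterogeneity, they show that each client's direction lies on the segment between its own gradient and the global one.

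This picture suggests that $\gamma$ can be chosen freely, according to how much personalization is wanted. We show that it cannot. A partially corrected client keeps moving within each round, even at a fixed point. It therefore meets different curvature at different local steps, and the correction can amplify a perturbation instead of damping it. Our contributions are as follows.

*Exact threshold:* We give a necessary and sufficient condition for convergence under partial correction. It does not involve the number of clients, their heterogeneity, the server step or the moving-average rate. With $\eta=1/L$ and no proximal term, every coefficient is safe exactly when $K\le5$.

*Arbitrary dynamics beyond the threshold:* As soon as the condition fails, the server can be made to follow any compactly supported smooth flow for all time, from the standard zero initialization of the variates.

*Dependence on conditioning:* When the condition number is bounded, we determine the range of coefficients that is safe for all $K$, up to absolute constants.

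## II. Related Works

### A. Drift Correction in Federated Learning

Malinovsky et al. [3] treat uncorrected local methods as fixed-point iterations. For SCAFFOLD, Mangold et al. [5] prove that a round is a contraction, even with stochastic gradients, when $\eta L\le1/2$ and $K\eta(L+\mu)\le1$. Longer local phases are covered by ProxSkip [6], which randomizes their length, and by Tovmasyan et al. [7], who assume Hessian similarity and use a different control update. Tang and Peng [8] vary the rate at which the variates are refreshed. All of [4]–[8] apply the correction at full strength. For partial strength, Theorem 1 of [1] takes $\eta=O(T^{-1/2})$ over $T$ rounds and bounds an averaged gap up to a nonvanishing constant.

### B. Non-Convergence of First-Order Methods

Charles and Rush [9] show that several gradient steps need not form a gradient field, and exhibit circular FedAvg dynamics on nonconvex losses. Khandelwal et al. [10] link failures of SCAFFOLD empirically to the edge of stability. Heavy ball can cycle on strongly convex functions [11], [12].

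Our convergence proof adds up quadratic gradient inequalities, in the manner of [11] and [13]. Showing that a restricted class of systems contains arbitrary dynamics is an idea of Smale [14], which Andrade et al. [15] brought to learning in games.

### C. Discussion

To our knowledge, no earlier work identifies the stable coefficients of partial correction or shows that the method can fail on strongly convex losses at ordinary step sizes. With exact gradients, our stable region contains the contraction regimes of local gradient descent at $\gamma=0$ [3] and of SCAFFOLD at $\gamma=1$ [5].

## III. Problem Formulation

We study the upper-level iteration of [1] with a frozen backbone, full participation and exact gradients. The shared trainable parameter $v$ is called the *messenger*. Client $i\in\{1,\dots,N\}$ has a loss, or meta-loss, $f_i$ in the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu>0$. A bar denotes an average over clients.

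*Client update.* Starting from $x_{i,0}=v$, client $i$ computes

$$x_{i,k+1}=x_{i,k}-\eta\big[\nabla f_i(x_{i,k})+\gamma(c-c_i)+\varepsilon(x_{i,k}-v)\big],\qquad 0\le k<K,$$

$$\Delta_i=\frac{v-x_{i,K}}{K\eta},\qquad c_i^+=[1-\alpha(1-\gamma)]c_i+\alpha\Delta_i-\alpha\gamma c.$$

*Server update.* The cloud sets

$$v^+=v-\tau K\eta\bar\Delta,\qquad c^+=(1-\alpha)c+\alpha\bar\Delta.$$

The identity $c=\bar c$ is preserved, and we assume it initially. A *cold start* has $c=c_i=0$. Throughout, $\eta>0$, $\varepsilon\ge0$, $\alpha,\tau\in(0,1]$ and $K\ge2$. (For $K=1$ the server performs gradient descent.) We write

$$\ell=\eta L,\qquad \rho=1-\eta\varepsilon,\qquad\text{and assume }\ \ell<2\rho.$$

For $\varepsilon=0$ this is the whole classical range $\eta<2/L$.

*The question.* For which $\gamma$ does every run converge, for all strongly convex $L$-smooth losses?

## IV. Methodology

### A. Reduced Round Map

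Define

$$\omega_k=\rho^{K-1-k},\quad S=\sum_{k<K}\omega_k,\quad \nu=1-\gamma+\frac{\gamma S}{K},\quad a=\alpha\nu,\quad \varphi=\frac{\gamma S}{\nu K}.$$

Then $a\in(0,1]$, and $\varphi$ increases from $0$ to $1$ with $\gamma$. The number $\varphi$ is the limiting drift reduction $1-\psi_\infty$ of [1], and it equals $\gamma$ when $\varepsilon=0$.

Put $y_i=\nu K\eta(c_i-c)$, so that $\bar y=0$. For one client, drop the index and write $u=\varphi y$, $s_k=x_k-v$ and $d_k=\eta\nabla f(x_k)$. The local steps become

$$s_0=0,\qquad s_{k+1}=\rho s_k+\frac uS-d_k,\qquad g:=\sum_{k<K}\omega_kd_k=u-s_K. \tag{1}$$

Substituting $K\eta\Delta_i=g_i-\varphi y_i$ into the updates gives the *round map*

$$v^+=v-\tau\bar g,\qquad y_i^+=(1-a)y_i+a(g_i-\bar g). \tag{2}$$

Its fixed points do not depend on $\alpha$ or $\tau$. The remaining variable $c$ does not feed back into (2), and it tends to zero whenever (2) converges.

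### B. Threshold Polynomial

For $d\in\mathbb R^K$ and $u\in\mathbb R$, generate $s$ by (1) and set

$$J_\ell(d,u)=\sum_{k<K}\omega_k\Big(\frac{d_k^2}{\ell}-d_ks_k\Big).$$

**Lemma 1.** *There are constants $A>1/2$, $B>0$ and $C>0$, depending only on $K,\ell,\rho$, such that*

$$\min\Big\{J_\ell(d,u):\sum_k\omega_kd_k=g\Big\}=Ag^2-Bgu-Cu^2.$$

*For $\varepsilon=0$,*

$$A=\frac1{K\ell}+\frac{K-1}{2K},\qquad B=\frac{K-1}{2K},\qquad C=\frac{(K^2-1)\ell}{24K(2-\ell)}.$$

Let $P(\varphi)=A-B\varphi-C\varphi^2$, and let $\varphi_*$ be its positive root.

## V. Theoretical Analysis

All proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm and $\|y\|^2=N^{-1}\sum_i|y_i|^2$.

### A. Convergence Analysis

**Theorem 2 (Contraction up to the threshold).** *Let $\varphi\le\varphi_*$ and $f_i\in\mathcal F_{\mu,L}$. The round map is a strict contraction in the norm whose square is*

$$V(v,y)=\frac{|v|^2}{2\tau}+\frac{2A-B\varphi}{2a}\|y\|^2.$$

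*The contraction factor depends only on $\mu$, $L$ and the algorithm parameters. In particular, there is a unique fixed point, and every run converges to it linearly.*

**Theorem 3 (Arbitrary dynamics beyond the threshold).** *Let $\varphi_*<\varphi<1$. Let $F$ be a $C^\infty$ vector field on $\mathbb R^n$, supported in a closed ball $\mathcal B$, with flow $\Phi_t$. Fix a tolerance $\epsilon_0>0$. For every sufficiently small $h>0$, there are two $C^\infty$, strongly convex, $L$-smooth losses on $\mathbb R^{2n+1}$ with the following properties.*

1. *The round map has an invariant set on which it is conjugate to $\Phi_h|_{\mathcal B}$.*
2. *For every cold start with $|v^0|\le1$ there is $\chi\in\mathbb R^n$ such that the first $n$ coordinates $\xi^t$ of the messenger satisfy*

$$|\xi^t-\Phi_{ht}(\chi)|\le\epsilon_0\qquad\text{for all rounds }t\ge0.$$

The choice $F=0$ gives a continuum of fixed points. A rotation about a distant center, cut off far away, gives an instance on which no cold start in the unit ball converges. A flow with a horseshoe gives a round map of positive topological entropy. Theorems 2 and 3 therefore answer the question of Section III.

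**Corollary 4.** *Let $\gamma<1$. Every run converges on every family of strongly convex $L$-smooth losses if and only if $\varphi\le\varphi_*$. For $\varepsilon=0$, this condition is*

$$(K^2-1)\ell^2\gamma^2\le 12(2-\ell)\,[\,2+(K-1)\ell(1-\gamma)\,]. \tag{3}$$

At fixed $\ell$, the threshold in (3) is asymptotic to $\sqrt{12(2-\ell)/(K\ell)}$. Hence no positive coefficient below one is safe for all $K$. A bound on $\kappa=L/\mu$ changes this.

**Theorem 5 (Fourth-root law).** *Let $\varepsilon=0$.*

1. *If $\kappa\gamma^4\le12(1-\gamma)^3$, then for every $K$, every $\eta\le1/L$ and all losses in $\mathcal F_{\mu,L}$, the round map is a strict contraction in some norm.*
2. *If $40\kappa^{-1/4}\le\gamma<1$, then for $\eta=1/L$ and $K=\lceil144/\gamma^2\rceil$ there are two losses in $\mathcal F_{\mu,L}$ on $\mathbb R^3$ whose round map has a segment of fixed points with distinct messengers.*

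Part 1 covers every $\gamma\le\min\{1/2,\kappa^{-1/4}\}$, so the two parts match up to an absolute constant.

### B. Geometry of the Trajectory

Neither quadratic models nor the fixed points of full correction reveal this instability.

**Proposition 6.** *If the losses are quadratic and $\ell\le\rho$, the round map is a strict contraction in some norm for every $K$ and every $\gamma\in[0,1]$. If $\gamma=1$, the round map has exactly one fixed point for all losses in $\mathcal F_{\mu,L}$.*

The hypothesis $\varphi<1$ in Theorem 3 is therefore necessary. At a fixed point, (1) and (2) give

$$x_{i,K}-v=-(1-\varphi)y_i.$$

A fully corrected client stands still, whereas a partially corrected client repeats a nontrivial path in every round. Its position on that path acts as a clock, so a single convex loss can present a different Hessian at each local step.

Our construction uses a narrow valley whose direction changes along the path. The correction pushes a perturbation across the valley, and the changing direction converts part of that push into growth along the valley. For two mirrored clients, averaging cancels the transverse motion and keeps the growth. The quantity $-P(\varphi)$ measures the largest net growth of this kind.

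## VI. Numerical Illustration

Table I evaluates (3). The values $K=10$ and $K=20$ are those used in [1]. These are worst-case thresholds for the model of Section III, and we report no training experiments.

**Table I.** Largest coefficient satisfying (3).

| $\eta L$ | $K=5$ | $K=6$ | $K=10$ | $K=20$ | $K=100$ | $K=1000$ |
|---|---|---|---|---|---|---|
| $1$ | 1 | 0.913 | 0.732 | 0.559 | 0.294 | 0.104 |
| $0.5$ | 1 | 1 | 1 | 0.819 | 0.456 | 0.173 |
| $0.1$ | 1 | 1 | 1 | 1 | 0.868 | 0.381 |

All coefficients are safe exactly when $(K^2-1)\ell^2\le24(2-\ell)$. In the limit of small steps, this becomes $K\eta L\le4\sqrt3$.

## VII. Conclusion

Partial consensus correction has an exact stability limit. Up to that limit it converges linearly under arbitrary heterogeneity, and beyond it the messenger can follow any smooth flow at a sufficiently slow speed. The exact threshold at a prescribed $\mu>0$ remains open, as does the best constant in the fourth-root law. Stochastic gradients, partial participation and a changing backbone are outside our analysis.

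## Appendix: Proofs of the Theoretical Results

### A. Basic Lemmas

*Proof of Lemma 1.* First let $u=0$. Then (1) gives $-2\rho d_ks_k=s_{k+1}^2-\rho^2s_k^2-d_k^2$ and $s_K=-g$. Summing with the weights $\omega_k$ yields

$$J_\ell(d,0)=\beta\sum_{k<K}\omega_kd_k^2+\frac{g^2}{2\rho}+\frac{1-\rho}2\sum_{k<K}\omega_ks_k^2,\qquad \beta:=\frac1\ell-\frac1{2\rho}>0. \tag{4}$$

This form is positive definite. Let $d^\circ$ minimize it subject to $g=1$, and put $A=J_\ell(d^\circ,0)>1/2$. Stationarity with respect to $s_k$, for $0<k<K$, gives

$$2\beta\rho\,(d^\circ_k-d^\circ_{k-1})=(1-\rho)\sum_{j<k}\rho^{k-1-j}d_j^\circ.$$

By induction, all $d_k^\circ$ have the sign of $d_0^\circ$. Since $g=1$, they are positive.

For general $u$, put $S_k=\sum_{j<k}\rho^j$. Then

$$J_\ell(d,u)=J_\ell(d,0)-u\,\mathcal L(d),\qquad \mathcal L(d):=\frac1S\sum_k\omega_kS_kd_k.$$

Write $d=gd^\circ+d'$ with $\sum_k\omega_kd_k'=0$. Optimality of $d^\circ$ gives $J_\ell(d,0)=Ag^2+J_\ell(d',0)$. Minimizing over $d'$ proves the formula, with

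$$B=\mathcal L(d^\circ)>0,\qquad C=\max_{d'}\big[\mathcal L(d')-J_\ell(d',0)\big].$$

We have $C>0$ because $S_k$ is not constant in $k$.

For $\rho=1$, the objective is $\beta\sum_kd_k^2+g^2/2-u\sum_k kd_k/K$. Its constrained minimizer is

$$d_k=\frac gK+\frac{u(2k-K+1)}{4\beta K}. \tag{5}$$

Hence $A=\beta/K+1/2$, $B=(K-1)/(2K)$ and $C=(K^2-1)/(48\beta K)$. ∎

**Lemma 7 (Response to constant curvature).** *For $0<\lambda\le\ell$, put $q=q(\lambda)=S^{-1}\sum_{j<K}(\rho-\lambda)^j$. Then $0<q<1$ and $0<\lambda qS<2$. If $d_k=\lambda(x_k-p_k)$ in (1), then*

$$\lambda qSv+(1-q)u-g=\lambda\sum_{k<K}(\rho-\lambda)^{K-1-k}p_k. \tag{6}$$

*Proof.* Let $r=\rho-\lambda$, so that $|r|<\rho$ and $1-r\ge\lambda$. Then $0<qS=(1-r^K)/(1-r)<S$ and $\lambda qS\le1-r^K<2$. For (6), unroll $s_{k+1}=rs_k+u/S-\lambda v+\lambda p_k$ and use $s_K=u-g$. ∎

In particular, suppose every $\eta f_i$ is a scalar quadratic of curvature $\lambda$. Then the linear part of (2) is diagonal, with multipliers

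$$1-\tau\lambda qS\quad\text{on }v,\qquad 1-a(1-\varphi+q\varphi)\quad\text{on }y. \tag{7}$$

Both lie in $(-1,1)$.

### B. The Proof of Convergence

#### 1) Proof of Theorem 2

All variables now denote differences between two runs. They still satisfy the linear relations (1) and (2).

For a loss in $\mathcal F_{\mu,L}$, Theorems 2.1.5 and 2.1.12 of [16] state that

$$\langle d_k,\ell x_k-d_k\rangle\ge0,\qquad \langle d_k-\eta\mu x_k,\ell x_k-d_k\rangle\ge0.$$

With $p_k=x_k-d_k/\ell$, they imply

$$\langle d_k,p_k\rangle\ge\eta\mu\langle x_k,p_k\rangle\ge\eta\mu|p_k|^2.$$

Sum with the weights $\omega_k$, substitute $x_k=v+s_k$, and apply Lemma 1 in each coordinate. This gives

$$\langle v,g\rangle\ge A|g|^2-B\langle g,u\rangle-C|u|^2+\eta\mu\sum_k\omega_k|p_k|^2. \tag{8}$$

Let $q=q(\ell)$ and $\mu'=\eta\mu/(\ell^2S)$. By (6), the bound $|\rho-\ell|\le\rho$ and Cauchy–Schwarz, the last term of (8) is at least $\mu'|\ell qSv+(1-q)u-g|^2$.

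Put $z_i=y_i-(g_i-\bar g)$. Then $\bar z=0$, $y^+=y-az$ and $g_i=\bar g+y_i-z_i$. Write $D=2A-B\varphi$. Since $P(\varphi)\ge0$, we have $D\ge A>0$, so $V$ is positive definite. Averaging (8) over the clients gives

$$\begin{aligned}\langle v,\bar g\rangle\ge{}&A|\bar g|^2+P(\varphi)\|y\|^2-D\langle y,z\rangle+A\|z\|^2\\&+\mu'|\ell qSv-\bar g|^2+\mu'\|z-(1-\varphi+q\varphi)y\|^2.\end{aligned}$$

On the other hand, (2) gives

$$V-V^+=\langle v,\bar g\rangle-\frac\tau2|\bar g|^2+D\langle y,z\rangle-\frac{aD}2\|z\|^2.$$

The terms in $\langle y,z\rangle$ cancel. Using $a,\tau\le1$, we obtain

$$\begin{aligned}V-V^+\ge{}&\Big(A-\frac12\Big)|\bar g|^2+\mu'|\ell qSv-\bar g|^2\\&+P(\varphi)\|y\|^2+\frac{B\varphi}2\|z\|^2+\mu'\|z-(1-\varphi+q\varphi)y\|^2.\end{aligned}$$

The first line is a positive definite form in $(v,\bar g)$. The second is positive definite in $(y,z)$, because $P(\varphi)$ and $B\varphi$ are nonnegative and not both zero, and $1-\varphi+q\varphi>0$. Thus $V-V^+\ge c_0V$, where $c_0>0$ depends only on $\mu$, $L$ and the algorithm parameters. Banach's fixed-point theorem completes the proof. ∎

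#### 2) Proof of Theorem 5, part 1

The hypothesis implies $\gamma<1$. If (3) holds, Theorem 2 applies. If it fails, then $\gamma>0$, and $\ell\le1$ gives $K\ell\gamma^2>12(1-\gamma)$. Consequently

$$K\eta\mu=\frac{K\ell}\kappa>\frac{12(1-\gamma)}{\kappa\gamma^2}\ge\frac{\gamma^2}{(1-\gamma)^2}.$$

By decreasing $\mu$ slightly if necessary, we keep the strict inequality between the two ends and have $\eta\mu<1$. Put $p=(1-\eta\mu)^K$ and $q=(1-p)/(K\eta\mu)\le1$. Then

$$r^2:=p^2+\frac{q^2\gamma^2}{(1-\gamma)^2}<p^2+q(1-p)\le1.$$

A gradient step is $(1-\eta\mu)$-Lipschitz, so differences of runs satisfy $|x_{i,K}|\le p|v|+\gamma q|y_i|$. Minkowski's inequality gives

$$\big(|\bar x_K|^2+\|x_K-\bar x_K\|^2\big)^{1/2}\le Z:=p|v|+\gamma q\|y\|.$$

The updates (2) can be written as

$$v^+=(1-\tau)v+\tau\bar x_K,\qquad y^+=[1-\alpha(1-\gamma)]y-\alpha(x_K-\bar x_K).$$

Hence the norm $p|v|/\tau+\gamma q\|y\|/[\alpha(1-\gamma)]$ changes by at most

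$$-Z+p|\bar x_K|+\frac{\gamma q}{1-\gamma}\|x_K-\bar x_K\|\le-(1-r)Z.$$

Since $Z$ is an equivalent norm, the round map is a strict contraction. ∎

#### 3) Proof of Proposition 6

Consider differences of runs on quadratic losses. Along an eigenvector of $\eta\nabla^2f_i$ with eigenvalue $\lambda$, (6) gives $v-g=pv-(1-q)u$, where $p=1-\lambda qS$.

Let $r=\rho-\lambda\in[0,1-\lambda]$. Then $p\ge r^K\ge0$, and

$$S(1-q)=\sum_{k<K}(\rho^k-r^k)=\lambda\sum_{j<k<K}\rho^jr^{k-1-j}\le\lambda S\cdot qS.$$

So $p\le q$, and $p^2+(1-q)^2<1$. Apply Cauchy–Schwarz along each eigenvector and average over the clients. For some $c_1<1$,

$$|v-\bar g|^2+\|g-\bar g\|^2\le c_1(|v|^2+\|y\|^2).$$

By (2) and convexity of the squared norm, $|v|^2/\tau+\|y\|^2/a$ decreases by at least $(1-c_1)(|v|^2+\|y\|^2)$. This proves the first claim.

Now let $\gamma=1$ and consider a fixed point for general losses. Then $x_{i,K}=v$. With $v$ and $y_i$ held fixed, a local step is a strict contraction, so its periodic point $v$ is a fixed point. Thus $y_i=S\eta\nabla f_i(v)$, and $\bar y=0$ makes $v$ the minimizer of $\sum_if_i$. Conversely, this state is fixed. ∎

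### C. Key Lemmas for the Counterexamples

We use two clients, labeled $\pm$. We first allow their losses to depend on the local step. A *schedule* is a family of $C^\infty$ functions $Q_{\pm,k}$ on $\mathbb R^{2n}$, each equal to a quadratic form outside a ball. The *scheduled map* is (1)–(2) with $d_{\pm,k}=\nabla Q_{\pm,k}(x_{\pm,k})$. One extra coordinate removes the dependence on $k$.

**Lemma 8 (Clock).** *Let $\gamma<1$. There is $t_0$, depending only on $L$ and the algorithm parameters, with the following property. Let $0<\eta\mu<\ell/2$, and take a schedule whose Hessian eigenvalues all lie in a compact subset of $(\eta\mu,\ell)$. For every radius $R_1$ there are $C^\infty$ losses $f_\pm(x,\theta)\in\mathcal F_{\mu,L}$ on $\mathbb R^{2n}\times\mathbb R$ such that:*

1. *For $|x|\le R_1$, the vector $\eta\nabla_xf_\pm(x,\theta)$ is a convex combination of the $\nabla Q_{\pm,k}(x)$.*
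2. *After a cold start with $|\theta^0|\le1$, the combination used at step $k$ of every round $t\ge t_0$ is $\nabla Q_{\pm,k}(x)$ itself.*
3. *Some value of the $\theta$-components of $(v,y)$ is preserved by every round, and from it the conclusion of 2 holds at once.*

*Proof.* Put $\lambda_0=\ell/2$ and $q=q(\lambda_0)$. Consider first the scalar losses given by $\eta f_\pm=\lambda_0(\theta\mp1)^2/2$. By (6) and (7), their round map converges geometrically to

$$\theta=0,\qquad y_\pm=\mp\frac{\lambda_0qS}{1-\varphi+q\varphi}.$$

At this state the local iterates are $\pm\theta_k$, where

$$\theta_k=\frac{\lambda_0(1-\varphi)}{1-\varphi+q\varphi}\sum_{j<k}(\rho-\lambda_0)^j.$$

These numbers are distinct because $\varphi<1$ and $\rho>\lambda_0$. Choose a smooth partition of unity $\pi_0,\dots,\pi_{K-1}$ on $\mathbb R$, with bounded derivatives, such that $\pi_k=1$ on an interval $I_k$ centered at $\theta_k$. Choose $t_0$ so that, after any cold start with $|\theta^0|\le1$, the $k$th iterate of client $\pm$ lies in the middle half of $\pm I_k$ in all rounds $t\ge t_0$.

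Next, take a smooth $H:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $R_2$, define the compactly supported functions

$$E_{\pm,k}(x)=H\Big(\frac{\log|x|}{R_2}\Big)\Big(Q_{\pm,k}(x)-\frac{\lambda_0}2|x|^2\Big).$$

The cutoff equals $1$ near the ball $|x|\le R_1$. Where it varies, $Q_{\pm,k}$ is a quadratic form. Hence $\lambda_0I+\nabla^2E_{\pm,k}$ is a convex combination of $\lambda_0I$ and $\nabla^2Q_{\pm,k}$, up to a uniform error $O(1/R_2)$. Fix $R_2$ so large that its eigenvalues remain in a compact subset of $(\eta\mu,\ell)$.

Finally, set

$$\eta f_\pm(x,\theta)=\frac{\lambda_0}2\big(|x|^2+(\theta\mp R)^2\big)+\sum_k\pi_k(\pm\theta/R)\,E_{\pm,k}(x).$$

The $xx$-block of the Hessian is a convex combination of the matrices just considered. The mixed block is $O(R^{-1})$, and the $\theta\theta$-entry is $\lambda_0+O(R^{-2})$. So $f_\pm\in\mathcal F_{\mu,L}$ for large $R$, and claim 1 holds.

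After division by $R$, the $\theta$-components follow the stable scalar iteration above, with gradient errors $O(R^{-2})$ uniformly in $x$. For large $R$, the rescaled iterates therefore lie in $\pm I_k$ from round $t_0$ on. This is claim 2. The errors vanish on these intervals, so $R$ times the scalar fixed point proves claim 3. ∎

We now build a schedule with a line of fixed points. Let $0<\lambda<\ell$, and let $d\in\mathbb R^K$ satisfy

$$\sum_k\omega_kd_k=1,\qquad J:=J_\lambda(d,\varphi)<0. \tag{9}$$

Generate $s$ from (1) with $u=\varphi$. Given numbers $\delta$ and $m$, set $X_0=1$ and

$$r_k=\frac{m+d_k^2/\lambda-d_ks_k}{X_k},\qquad X_{k+1}-1=\rho(X_k-1)-\delta^2r_k. \tag{10}$$

Provided that the $X_k$ are positive, define

$$e_k=\frac{d_k-\lambda s_k}{X_k},\qquad b_k=\frac{e_k^2}\lambda+\frac m{X_k^2},\qquad M_k=\begin{pmatrix}\delta^2b_k&\delta e_k\\ \delta e_k&\lambda\end{pmatrix}.$$

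For $x=(\xi,w)\in\mathbb R^n\times\mathbb R^n$, use the schedule

$$Q_{+,k}(\xi,w)=\frac{\delta^2b_k}2|\xi|^2+\delta e_k\langle\xi,w\rangle+\frac\lambda2|w|^2,\qquad Q_{-,k}(\xi,w)=Q_{+,k}(\xi,-w). \tag{11}$$

Its Hessians have the eigenvalues of $M_k$, and $\det M_k=\lambda\delta^2m/X_k^2$.

**Lemma 9 (Neutral direction).** *If $X_K=1$, every state $v=(\xi,0)$, $y_\pm=(0,\pm\delta\xi)$ is fixed by the scheduled map. For all small $\delta>0$ one can choose $m=m(\delta)$, tending to $-J/S>0$ as $\delta\to0$, so that $X_K=1$ and $0\prec M_k\prec\ell I$.*

*Proof.* Direct multiplication gives

$$M_k\begin{pmatrix}X_k\\ \delta s_k\end{pmatrix}=\begin{pmatrix}\delta^2r_k\\ \delta d_k\end{pmatrix}.$$

By induction, the local iterates are $(X_k\xi,\pm\delta s_k\xi)$. Hence $g_\pm=((1-X_K)\xi,\pm\delta\xi)=y_\pm$, and the state is fixed.

For $\delta>0$, the condition $X_K=1$ is equivalent to $\sum_k\omega_kr_k=0$. At $\delta=0$ this sum equals $Sm+J$, so the implicit function theorem provides $m(\delta)$. Then $\det M_k>0$, and $M_k\to\operatorname{diag}(0,\lambda)$ as $\delta\to0$. ∎

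### D. The Proof of Sharpness

#### 1) Proof of Theorem 5, part 2

Here $\ell=\rho=1$ and $144/\gamma^2\le K\le145/\gamma^2$. Take $n=1$, $\lambda=1/2$ and $\delta=\gamma/100$. Use the minimizer (5) for $J_\lambda$, namely

$$d_k=\frac1K+\frac{\gamma(2k-K+1)}{6K}.$$

Lemma 1, with $\lambda$ in place of $\ell$, gives

$$J=\frac2K+\frac{(K-1)(1-\gamma)}{2K}-\frac{(K^2-1)\gamma^2}{72K}\in(-3,-1).$$

Both $|d_k|$ and $|s_{k+1}-s_k|$ are at most $\gamma/5$, so $|s_k|\le29/\gamma$.

For $m\in[1/K,4/K]$, the numerator of $r_k$ has modulus at most $5.91$. Since $K\delta^2\le0.0145$, induction in (10) gives $X_k\in[0.9,1.1]$ and $|r_k|\le6.6$. In particular, $\delta^2\sum_kr_k^2<1$. Squaring $X_{k+1}=X_k-\delta^2r_k$ and summing yields

$$X_K^2-1=-2\delta^2(Km+J)+\delta^4\sum_kr_k^2.$$

This is positive at $m=1/K$ and negative at $m=4/K$. Choose an intermediate $m$ with $X_K=1$.

The same bounds give $\delta|e_k|\le0.17$, $\operatorname{tr}M_k<0.6$ and $\det M_k\ge\delta^2/(2.42K)$. The smallest eigenvalue of $M_k$ is therefore at least

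$$\frac{\gamma^4}{0.6\cdot2.42\cdot145\cdot10^4}>\Big(\frac\gamma{40}\Big)^4\ge\frac1\kappa=\eta\mu.$$

Lemma 9 gives a line of fixed points of the scheduled map. Apply Lemma 8 with $R_1$ large enough to contain the local iterates for $|\xi|\le1$. Its claim 3 turns this segment into fixed points for two losses in $\mathcal F_{\mu,L}$. ∎

#### 2) Proof of Theorem 3

Since $P(\varphi)<0$, condition (9) holds for some $d$ and some $\lambda<\ell$ close to $\ell$. Take the schedule of Lemma 9. We choose $d$ first, then $\delta$, and then $h$. Constants in $O(h)$ may depend on $\delta$ and $F$.

*Step 1: Adding an input.* Let $\Theta$ be a smooth compactly supported function on $\mathbb R^n$ that equals $1$ near $0$. Let $U:\mathbb R^n\to\mathbb R^n$ be smooth and compactly supported. Add the term

$$\delta\,\Theta(w)\langle w,U(\xi)\rangle$$

to $Q_{+,0}$, and define $Q_{-,0}$ by reflection as in (11). At $w=0$ this term has gradient $(0,\delta U(\xi))$, whether or not $U$ is a gradient field.

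By reflection symmetry, the states $v=(\xi,0)$, $y_\pm=(0,\pm\delta Y)$ form an invariant subspace. On it, write the local iterates as $(\xi_k,\pm\delta w_k)$, with $\xi_0=\xi$ and $w_0=0$. Then

$$\begin{aligned}
\xi_{k+1}-\xi&=\rho(\xi_k-\xi)-\delta^2(b_k\xi_k+e_kw_k),\\
w_{k+1}&=(\rho-\lambda)w_k+\varphi Y/S-e_k\xi_k-1_{\{k=0\}}U(\xi),\\
\xi^+&=\xi-\tau\delta^2\sum_{k<K}\omega_k(b_k\xi_k+e_kw_k),\\
Y^+&=Y-a[(1-\varphi)Y+w_K].
\end{aligned} \tag{12}$$

Thus $(\xi,Y)^+=T(\xi,Y)+\mathbf p\,U(\xi)$, for a real $2\times2$ matrix $T$ and a vector $\mathbf p\in\mathbb R^2$ acting blockwise. By Lemma 9, $T$ fixes $\mathbf 1=(1,1)$. As $\delta\to0$, its other eigenvalue $z_0$ tends to $1-a(1-\varphi+q(\lambda)\varphi)<1$.

*Step 2: The input acts on the neutral direction.* We choose $d$ so that $\mathbf p\notin\operatorname{range}(I-T)$ for all small $\delta>0$.

Suppose that this fails along a sequence $\delta\to0$. Then the scalar version of (12) with constant input $U=1$ has a fixed point. Subtracting a multiple of $\mathbf 1$, we may take $\xi=0$. The equation $Y^+=Y$ determines $Y$, and the resulting $w_k$ converge to the unique solution of

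$$w_0^*=0,\qquad w^*_{k+1}=(\rho-\lambda)w_k^*+\frac{\varphi Y^*}S-1_{\{k=0\}},\qquad (1-\varphi)Y^*+w_K^*=0.$$

This solution does not depend on $d$. Dividing the equation $\xi^+=\xi$ by $\delta^2$ and passing to the limit gives

$$\sum_{k<K}\omega_k(d_k-\lambda s_k)w_k^*=0. \tag{13}$$

It remains to choose $d$ so that (13) fails. First, $w_1^*\ne0$. Otherwise $Y^*=S/\varphi>0$ and $w_K^*=\sum_{j<K-1}(\rho-\lambda)^j>0$, which contradicts $(1-\varphi)Y^*+w_K^*=0$.

Now let $d$ range over $\mathbb R^K$, and generate $s$ with $u=\varphi g$, where $g=\sum_k\omega_kd_k$. The linear map $d\mapsto(d_k-\lambda s_k)_k$ is bijective. Indeed, on its kernel (6) gives $g=(1-q)\varphi g$, so $u=g=0$, and then $d=0$ by (1).

The left side of (13) is therefore a nonzero linear functional of $d$. It cannot vanish on the nonempty open set $\{J_\lambda(d,\varphi g)<0\}$, on which $g\ne0$ by (4). Choose a point of this set where it is nonzero, and divide by $g$. The resulting $d$ satisfies (9) and violates (13).

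For small $\delta$ we have $(T-I)(T-z_0I)=0$ and $\ker(T-z_0I)=\operatorname{range}(I-T)$. It follows that

$$(T-z_0I)\mathbf p=\Lambda\mathbf 1\qquad\text{with }\Lambda\ne0.$$

*Step 3: Embedding the flow.* Put

$$G=\Phi_h,\qquad W=\frac{G-\mathrm{id}}\Lambda,\qquad \Gamma(\chi)=\mathbf 1\chi+\mathbf p\,W(\chi).$$

The map $W$ is supported in $\mathcal B$ and is $O(h)$ in $C^2$. For small $h$, the first block $\Xi$ of $\Gamma$ is therefore a diffeomorphism. Define

$$U=(W\circ G-z_0W)\circ\Xi^{-1}.$$

Then $U$ is compactly supported and $O(h)$ in $C^2$. So the Hessian eigenvalues of the schedule stay in a compact subset of $(0,\ell)$. Moreover,

$$T\Gamma(\chi)+\mathbf p\,U(\Xi(\chi))=\mathbf 1\big(\chi+\Lambda W(\chi)\big)+\mathbf p\,W(G(\chi))=\Gamma(G(\chi)). \tag{14}$$

On the image of $\Gamma$, the scheduled map is thus conjugate to $G$.

*Step 4: Every scheduled run follows an orbit.* Use the full coordinates $v=(\xi,w)$ and $y_\pm=\pm(y^\xi,y^w)$, and regard $\Gamma$ as a map into this state space. The scheduled map is linear, up to a term whose supremum and Lipschitz constant are $O(h)$.

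By (7), as $\delta\to0$ its linear part tends to

$$\operatorname{diag}\big(1,\ 1-\tau\lambda qS,\ 1-a,\ 1-a(1-\varphi+q\varphi)\big),\qquad q=q(\lambda).$$

The last three entries have modulus below one. For $\delta>0$, the linear part fixes $(1,0,0,\delta)$. For small $\delta$ there is consequently a basis, beginning with this vector and tending to the standard basis, in which the linear part is $\operatorname{diag}(1,T')$ with operator norm $\|T'\|\le z_1<1$.

In this basis, $\Gamma(\chi)=(\chi,0)+O(h)$ in $C^1$. Every state can therefore be written uniquely as $\Gamma(\chi)+(0,Z)$. By (14), its image is $\Gamma(G(\chi))+(0,T'Z)+O(h|Z|)$. Hence

$$\chi^+=G(\chi)+O(h|Z|),\qquad |Z^+|\le(z_1+O(h))|Z|.$$

The Lipschitz constant of $G^{-1}$ is $1+O(h)$. For small $h$, the sequence $G^{-t}(\chi^t)$ therefore converges to some $\chi^\infty$, and

$$|\chi^t-G^t(\chi^\infty)|\le\sum_{j\ge t}(1+O(h))^{j+1-t}\,O(h|Z^j|)=O(h|Z^t|).$$

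The first basis vector has $\xi$-component $1$, and those of the other three tend to zero with $\delta$. A scheduled run from a state of norm at most $R_0$ thus satisfies

$$\sup_t|\xi^t-G^t(\chi^\infty)|\le\big(o(1)+O(h)\big)(1+R_0), \tag{15}$$

where $o(1)$ refers to $\delta\to0$. Since $G$ preserves $\mathcal B$ and fixes its complement, these runs and their local iterates are uniformly bounded.

*Step 5: Removing the schedule.* Apply Lemma 8 with a sufficiently small $\mu>0$, and consider a cold start with $|v^0|\le1$.

During the first $t_0$ rounds, claim 1 of that lemma bounds $\eta\nabla_xf_\pm$ by $\ell|x|+O(h)$, and its $\xi$-component by $O(\delta)|x|+O(h)$, as long as $|x|\le R_1$. Over these rounds, the $x$-components of the states and local iterates are therefore bounded by a constant $R_0$ that depends only on $L$ and the algorithm parameters. Over the same rounds, $\xi^t$ moves by $O(\delta)+O(h)$.

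Choose $R_1>R_0$ large enough to contain the local iterates of all scheduled runs that start in the ball of radius $R_0$ or in $\Gamma(\mathcal B)$. By claim 2, the actual run agrees with a scheduled run from round $t_0$ on, so (15) applies from that round.

Put $\chi=G^{-t_0}(\chi^\infty)$. Its orbit moves by $O(h)$ during the first $t_0$ rounds. Hence

$$\sup_{t\ge0}|\xi^t-G^t(\chi)|=o(1)+O(h).$$

Taking $\delta$ small and then $h$ small proves part 2 of the theorem. For part 1, combine $\Gamma(\mathcal B)$ with the fixed clock state of claim 3 and use (14). ∎
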